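\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Duality and dimension]{The duality method of prediction theory depends on the dimension of the process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
Call a set $S$ of integers $q$-exact if the duality between trigonometric approximation problems in $L^2(W)$ and $L^2(W^{-1})$ holds for $S$ and every positive Hermitian $q\times q$ weight $W$ such that $W$ and $W^{-1}$ are integrable. For every $q\ge1$ we construct a set which is $q$-exact but not $(q+1)$-exact. Within this class of spectral densities, the duality formula for the prediction error then holds for all $q$-variate stationary sequences and fails for a $(q+1)$-variate one. For the group $\Z^2$ and $q=1$ we give an explicit example.

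\section{{\bf Introduction}}

Let $w$ be the spectral density of a univariate stationary sequence, with $w^{-1}$ integrable. The method of {\sc T.~Nakazi} \cite{N}, developed by {\sc A.~G.~Miamee} and {\sc M.~Pourahmadi} \cite{MiP}, compares prediction from a set $S\subseteq\Z\setminus\{0\}$ under $w$ with prediction from $S^c=\Z\setminus(S\cup\{0\})$ under $w^{-1}$. In the classical problems the two errors are reciprocal. See \cite{CMiP,U} and the account in \cite{KPI} for later forms of this principle.

{\sc M.~Frank} and {\sc L.~Klotz} \cite{FK} extended the method to $q$-variate processes over discrete abelian groups. They pointed out that it requires two closed subspaces to coincide, and they called $S$ exact if this happens for all $q$ and all densities with integrable inverse. They proved that finite sets, half-lines, and their complements and finite alterations are exact, and they left the general case open. For each of these sets the multivariate answer agrees with the univariate one. This raises the question whether the words ``for all $q$'' can be replaced by ``for $q=1$'', or by any other fixed dimension.

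We show that they cannot. \emph{For every $q$ there is a set of integers which is exact in the dimensions $1,\dots,q$ and in no higher dimension} (Theorem \ref{T3.2}). In particular, not every set is exact. Moreover, there is no general way of passing from a duality theorem for all $q$-variate sequences to the same theorem for $(q+1)$-variate ones.

For a fixed scalar weight, duality for all sets $S$ means that the trigonometric system is hereditarily complete in $L^2(w)$. The closest negative results known to us concern this property. {\sc A.~Baranov}, {\sc Yu.~Belov} and {\sc A.~Borichev} \cite{BBB} showed that a complete and minimal system of nonharmonic exponentials may fail to have it, and {\sc A.~V.~Semenov} \cite{Se} obtained weighted examples. Those examples are scalar, and the frequencies are chosen in the construction. Here the frequencies are the integers, and the main task is to exclude \emph{all} weights of one size while admitting a counterexample of the next size. We know of no earlier result which separates two dimensions.

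Section two contains notation and two tools. In Section three we state the main theorem and reduce it to a less precise assertion. Section four treats a problem on a finite group, where the dimension enters as the rank of a matrix. In Section five these finite groups are linked to form a subset of $\Z$. That subset depends on a probabilistic existence result. Section six gives an explicit subset of $\Z^2$ which separates the univariate from the bivariate case.

\section{{\bf Preliminaries}}

Let $\mathbf G$ be a discrete abelian group and $\lambda$ the normalized Haar measure of its dual. The dual of $\Z$ is $\mathbb R/\Z$, with characters $e_n(t)=\exp(2\pi\mathrm{i}nt)$. Elements of $\C^q$ are rows, so $uv^*$ is their scalar product. The \emph{spectrum} of an integrable function is the support of its Fourier transform.

Let $\tilde{\mathcal W}_q$ be the set of positive definite $q\times q$-matrix functions $W$ such that $W$ and $W^{-1}$ are integrable. The module $L^2(W)$ of matrix functions has the inner product $(F,G)=\int FWG^*\,d\lambda$. Its elements are integrable, and the pairing $\int FG^*\,d\lambda$ puts it in duality with $L^2(W^{-1})$. Let $\mathcal M(S)$ be the closure in $L^2(W)$ of the matrix trigonometric polynomials with spectrum in $S$, and let $\mathcal M(S)^d\subseteq L^2(W^{-1})$ be its annihilator. If $0\notin S$, put $S^c=\mathbf G\setminus(S\cup\{0\})$ and define the prediction error matrix
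\[
\Delta_S=\min\{(I-F,I-F):F\in\mathcal M(S)\}.
\]
A tilde marks the corresponding objects for $W^{-1}$. We call $S$ \emph{$q$-exact} if
\begin{equation}\label{2.1}
\tilde{\mathcal M}(\mathbf G\setminus S)=\mathcal M(S)^d
\end{equation}
for all $W\in\tilde{\mathcal W}_q$. The $\mathbf G$-exact sets of \cite{FK} are those which are $q$-exact for every $q$.

On a finite abelian group, $\E$ denotes the average, and all norms refer to the uniform probability measure. A subscript on $\E$ indicates a partial average. For a set $D$ of characters, $P_D$ is the orthogonal projection onto the functions with spectrum in $D$.

The first tool is a variant of the Kashin splitting of {\sc O.~Gu\'edon}, {\sc S.~Mendelson}, {\sc A.~Pajor} and {\sc N.~Tomczak-Jaegermann}, and we derive it by their method. We use \cite[Thm.~1]{GMPT}, which reads as follows. Suppose a real Banach space $\mathcal E$ satisfies
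\[
\Big\|\frac{x+y}2\Big\|^2+\mu^{-2}\Big\|\frac{x-y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2 .
\]
Let $\ell_1,\dots,\ell_m$, $m\ge2$, be functionals of norm at most one. Then the mean, over all choices of signs, of $\sup_{\|x\|\le1}|\sum_j\pm\ell_j(x)^2|$ is at most
\[
C\mu^4\,T_2(\mathcal E^*)\sqrt{\log m}\,\sup_{\|x\|\le1}\Big(\sum_j\ell_j(x)^2\Big)^{1/2},
\]
where $C$ is absolute and $T_2$ is the type 2 constant.

\begin{lemma}\label{L2.1}
Every set $D$ of at least two characters of a finite abelian group $B$ has a partition $D=D_+\cup D_-$ such that, with an absolute constant $C$,
\[
\|P_{D_\pm}F\|_2\le2\|P_{D_\mp}F\|_2+C|B|^{1/20}\|F\|_1\qquad\text{for all }F:B\to\C .
\]
\end{lemma}

\begin{proof}
Put $\alpha=40/39$. For $\rho>0$ let $\mathcal E$ be the real space of complex functions on $B$ with $\|F\|^2=\|F\|_\alpha^2+\rho^{-2}\|P_DF\|_2^2$. It embeds isometrically in $L^\alpha\oplus_2L^2$, so $\mu$ and $T_2(\mathcal E^*)$ have absolute bounds. Apply the quoted theorem to the real parts and to the imaginary parts of the coefficients $\hat F(\chi)$, $\chi\in D$, and add the estimates. This yields a partition with
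\[
\big|\,\|P_{D_+}F\|_2^2-\|P_{D_-}F\|_2^2\,\big|\le C_1\rho\sqrt{\log|B|}\;\|F\|^2 ,
\]
where $C_1$ is absolute. For $\rho=2C_1\sqrt{\log|B|}$ the right-hand side equals $\frac12(\rho^2\|F\|_\alpha^2+\|P_DF\|_2^2)$. Hence $\|P_{D_\pm}F\|_2^2\le3\|P_{D_\mp}F\|_2^2+\rho^2\|F\|_\alpha^2$. Finally, $\|F\|_\alpha\le|B|^{1/40}\|F\|_1$.
\end{proof}

The second tool is an interpolation argument familiar from sparse recovery. Let $r\ge2$ and let $p\equiv1\pmod r$ be prime. Divide the nontrivial characters $y\mapsto\exp(2\pi\mathrm{i}ay/p)$ of $\Z/p\Z$ into classes $Z_1,\dots,Z_r$ according to the coset of $a$ modulo the nonzero $r$-th powers.

\begin{lemma}\label{L2.2}
Let $\sigma:\Z/p\Z\to\C$ vanish off a set $\Omega$ and satisfy $|\sigma|\le1$. For each $j$ there is a function $\phi_j$ with spectrum in $Z_j$ such that $\|\phi_j-\sigma\|_\infty\le2r|\Omega|/\sqrt p$.
\end{lemma}

\begin{proof}
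Put $\kappa=|Z_j|^{-1}\sum_{\chi\in Z_j}\chi$, so that $\kappa(0)=1$. Expand the indicator of the coset in multiplicative characters. Since Gauss sums have modulus at most $\sqrt p$, we get $|\kappa(y)|\le r\sqrt p/(p-1)\le 2r/\sqrt p$ for $y\ne0$. Take $\phi_j(y)=\sum_{a\in\Omega}\sigma(a)\kappa(y-a)$.
\end{proof}

\section{{\bf Exactness in a fixed dimension}}

We first eliminate the weight. An \emph{exceptional pair} for $S$ in dimension $q$ consists of integrable $\C^q$-valued functions $f$ and $g$, with spectra in $S$ and $\mathbf G\setminus S$ respectively, such that $fg^*$ is integrable and $\int fg^*\,d\lambda\ne0$.

\begin{lemma}\label{L3.1}
For $S\subseteq\mathbf G$ and $q\ge1$ the following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is $q$-exact.
\item[(b)] $S$ has no exceptional pair in dimension $q$.
\item[(c)] $\Delta_R=\tilde\Delta_{R^c}^{-1}$ for every $W\in\tilde{\mathcal W}_q$ and every translate $R$ of $S$ with $0\notin R$.
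\end{enumerate}
Whenever the equality in {\rm(c)} fails, $\det\Delta_R\cdot\det\tilde\Delta_{R^c}>1$.
\end{lemma}

\begin{proof}
Let $\mathcal N(S)$ consist of all elements of $L^2(W)$ with spectrum in $S$. It is the annihilator of $\tilde{\mathcal M}(\mathbf G\setminus S)$, and $\mathcal M(S)^d=\tilde{\mathcal N}(\mathbf G\setminus S)$. Thus (\ref{2.1}) is equivalent to $\mathcal M(S)=\mathcal N(S)$, and also to
\begin{equation}\label{3.1}
\int FG^*\,d\lambda=0,\qquad F\in\mathcal N(S),\quad G\in\tilde{\mathcal N}(\mathbf G\setminus S).
\end{equation}
The entries of $FG^*$ are integrable products of rows, so (b) implies (a).

Conversely, let $(f,g)$ be exceptional. Put $X=I+f^*f$ and $Y=I+g^*g$, and let
\[
W=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}
\]
be the geometric mean of $X^{-1}$ and $Y$. Then $WXW=Y$, and for the ordinary trace we have
\begin{align*}
\operatorname{Tr}W+fWf^*&=\operatorname{Tr}W^{-1}+gW^{-1}g^*=\operatorname{Tr}(X^{1/2}YX^{1/2})^{1/2}\\
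&\le(q\operatorname{Tr}XY)^{1/2}=\sqrt q\,\big(q+|f|^2+|g|^2+|fg^*|^2\big)^{1/2}.
\end{align*}
The last function is integrable. So $W\in\tilde{\mathcal W}_q$, and the matrices with first rows $f$, $g$ and all other rows zero violate (\ref{3.1}).

By \cite[Thm.~3.2]{FK}, applied to $W^{-1}$ and $R^c$, we have $\tilde\Delta_{R^c}^{-1}=(I-F,I-F)$, where $F$ is the projection of $I$ onto $\mathcal N(R)$. Hence $\Delta_R-\tilde\Delta_{R^c}^{-1}=(H,H)$, where $H$ is the projection of $I$ onto $\mathcal N(R)\ominus\mathcal M(R)$. This gives the assertion on determinants. It also shows that (c) holds exactly when, for every $W$, the space $\mathcal N(S)\ominus\mathcal M(S)$ is orthogonal to all characters outside $S$. That space is always orthogonal to the characters in $S$, and trigonometric polynomials are dense. Thus (c) is equivalent to (a).
\end{proof}

By (b), $q$-exactness is invariant under translations and implies exactness in all lower dimensions. Our main result says that it implies nothing about the next dimension.

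\begin{theorem}\label{T3.2}
For every $q\ge1$ there is a set $S\subseteq\Z\setminus\{0\}$ which is $d$-exact if and only if $d\le q$. It can be chosen so that
\[
\Delta_S=\tilde\Delta_{S^c}^{-1}\qquad\text{for all }W\in\tilde{\mathcal W}_d,\ d\le q,
\]
whereas $\det\Delta_S\cdot\det\tilde\Delta_{S^c}>1$ for some $W\in\tilde{\mathcal W}_{q+1}$.
\end{theorem}

We deduce this from the following statement, whose proof occupies Sections four and five.

\begin{theorem}\label{T3.3}
For every $r\ge2$ there is a subset of $\Z$ which is $(r-1)$-exact but not $(2r+14)$-exact.
\end{theorem}

The gap between these two dimensions is closed by a lemma. For $S\subseteq\Z$ and $m\ge1$ put $M=2m+3$ and
\[
S^{[m]}=\big(\{0,m+1\}+M\Z\big)\cup\big(\{1,\dots,m\}+MS\big).
\]

\begin{lemma}\label{L3.4}
If $S$ is $qm$-exact, then $S^{[m]}$ is $q$-exact. For $q\ge2$ the converse holds as well.
\end{lemma}

\begin{proof}
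Write $F(t)=\sum_{c=0}^{M-1}e_c(t)f_c(Mt)$, and similarly for $G$. The spectra of $F$ and $G$ lie in $S^{[m]}$ and its complement exactly when three conditions hold: $f_c=0$ for $c\ge m+2$; $g_0=g_{m+1}=0$; and $f_c,g_c$ have spectra in $S$ and $\Z\setminus S$ for $1\le c\le m$. In that case the average of $FG^*$ over the $M$-point coset $X=t+M^{-1}\Z$ equals $h(Mt)$, where $h=\sum_{c=1}^mf_cg_c^*$. This proves the first assertion.

Now let $q\ge2$, and let $(f_1,\dots,f_m)$, $(g_1,\dots,g_m)$ be an exceptional pair for $S$ in dimension $qm$. Put
\begin{gather*}
F_0(t)=\sum_{c=1}^me_c(t)f_c(Mt),\qquad G_0(t)=\sum_{c=1}^me_c(t)g_c(Mt),\\
w(t)=1+2\sum_{c=1}^m|f_c(Mt)|,\qquad u=(1,e_{m+1},0,\dots,0),\qquad F=F_0+wu.
\end{gather*}
Fix a coset $X$. The function $w$ is constant on it. Let $\mathcal V$ be the space of functions $v=(v_1,v_2,0,\dots,0)$ on $X$ with $v_1,v_2$ in the span of $e_{m+2},\dots,e_{2m+2}$. Modulo $M$, the frequencies of $\bar v_1$ are $1,\dots,m+1$, and those of $e_{m+1}\bar v_2$ are $m+2,\dots,2m+2$. So $v\mapsto uv^*$ is a conjugate-linear $L^2$-isometry of $\mathcal V$ onto the functions of mean zero on $X$.

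The map $v\mapsto w^{-1}F_0v^*$ takes values in the same space and has norm at most $1/2$. Therefore $v\mapsto Fv^*$ is a bijection onto that space, and its inverse has norm at most $2/w$. Let $v$ solve
\[
Fv^*=h(Mt)-FG_0^* .
\]
Here $h(Mt)$ is the mean of $FG_0^*$ on $X$, and $|F|\le2w$. Hence $\|v\|_{L^2(X)}\le4\|G_0\|_{L^2(X)}$. The solutions on all cosets form a measurable function, by Cramer's rule, and it is integrable by the last bound. Thus $(F,G_0+v)$ is an exceptional pair for $S^{[m]}$ in dimension $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3.2}]
Take the set $S$ of Theorem \ref{T3.3} for $r=q^2+1$. Let $N$ be the least dimension in which it is not exact, and put $m=\lceil N/(q+1)\rceil$. Since $N>q^2$,
\[
qm\le\frac{q(N+q)}{q+1}<N\le(q+1)m .
\]
By Lemma \ref{L3.4}, $S^{[m]}$ is $q$-exact but not $(q+1)$-exact. By Lemma \ref{L3.1}, one of its translates has all the required properties.
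\end{proof}

\begin{corollary}\label{C3.5}
If $\mathbf G$ has an element of infinite order, then for every $q$ it has a subset which is $q$-exact but not $(q+1)$-exact.
\end{corollary}

\begin{proof}
Place the set of Theorem \ref{T3.2} in a subgroup $H\cong\Z$. An exceptional pair for $H$ lifts to one for $\mathbf G$. If $(f,g)$ is exceptional for $\mathbf G$, then $f$ is invariant under the annihilator of $H$. Averaging $g$ over this annihilator gives an exceptional pair for $H$.
\end{proof}

\section{{\bf A problem on a finite group}}

Fix $r\ge2$ and put $\varepsilon=1/(20r^2)$. In this section and the next, $C$ denotes constants depending only on $r$, and $k\ge k_0$, where $k_0$ is sufficiently large in terms of $r$.

By the prime number theorem for progressions we can choose primes $p_{k,0},\dots,p_{k,7}\equiv1\pmod r$ in $[k^{5/12},2k^{5/12}]$ so that the sixteen primes belonging to $k$ and $k+1$ are always distinct. Put
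\[
n_k=\prod_{j=0}^7p_{k,j},\qquad A_k=\Z/n_k\Z=\prod_{j=0}^7\Z/p_{k,j}\Z,\qquad B_k=A_k\times A_{k+1}.
\]
For fixed $k$, write the coordinates of $A_k$ as $(b',z_1,\dots,z_7)$ and those of $A_{k+1}$ as $(b,z_8,\dots,z_{14})$. For $J\subseteq\{1,\dots,14\}$ let $\Gamma_J$ be the group of characters depending only on the $z_j$ with $j\in J$. The function $K_J=\sum_{\chi\in\Gamma_J}\chi$ equals $|\Gamma_J|$ where all these coordinates vanish, and it is zero elsewhere.

We pass from $K_{[1,7]}$ to $K_{[8,14]}$ through the intervals $J_0,\dots,J_8$ given by
\[
[1,7]\supset[3,7]\subset[3,9]\supset[5,9]\subset[5,11]\supset[7,11]\subset[7,13]\supset[8,13]\subset[8,14].
\]
For $1\le i\le7$ let $U_i$ be the smaller of the groups $\Gamma_{J_{i-1}}$ and $\Gamma_{J_i}$, and let $V_i$ be its complement in the larger one. The last step is divided into $r$ parts:
\[
U_{7+j}=\Gamma_{J_7},\qquad V_{7+j}=\Gamma_{J_7}\cdot Z_j,\qquad1\le j\le r,
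\]
where $Z_1,\dots,Z_r$ are the classes of Lemma \ref{L2.2} in the variable $z_{14}$.

The characters $\tau_i=\exp(2\pi\mathrm{i}\,2^ib/p_{k+1,0})$, $1\le i\le r+7$, serve to keep the steps apart. They are nontrivial, and the products $\tau_i\bar\tau_j$ with $i\ne j$ are nontrivial and pairwise distinct. Put
\[
U=\bigcup_i\tau_iU_i,\qquad V=\bigcup_i\tau_iV_i .
\]
These are disjoint sets of nontrivial characters, and $|U|+|V|\le Ck^{35/12}$. Apply Lemma \ref{L2.1} to the set $D$ of all other nontrivial characters of $B_k$, and put
\[
T_k=U\cup D_+,\qquad T_k'=V\cup D_- .
\]
Thus $T_k$ and $T_k'$ partition the nontrivial characters of $B_k$.

\begin{lemma}\label{L4.1}
There are $F,G:B_k\to\C^{r+7}$, with spectra in $T_k$ and $T_k'$ respectively, such that
\[
FG^*=K_{[1,7]}-K_{[8,14]},\qquad\|F\|_1+\|G\|_1\le Ck^{-25/24}.
\]
\end{lemma}

\begin{proof}
Put $\psi_i=K_{J_{i-1}}-K_{J_i}$ for $i\le7$, and $\psi_i=-\sum_{\chi\in V_i}\chi$ for $i>7$. Then $\psi_i$ has spectrum in $V_i$, and $\sum_i\psi_i=K_{J_0}-K_{J_8}$. Define the components of $F$ and $G$ by
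\[
F_i=k^{-25/24}\tau_i\sum_{\chi\in U_i}\chi,\qquad G_i=k^{25/24}|U_i|^{-1}\tau_i\psi_i .
\]
All characters in $U_i$ equal one on the support of $\psi_i$, so $F_i\bar G_i=\bar\psi_i$. Also $\|F_i\|_1=k^{-25/24}$. For $i\le7$ we have $|U_i|\ge k^{25/12}$ and $\|\psi_i\|_1\le2$. For $i>7$ we have $|U_i|\ge k^{30/12}$ and $\|\psi_i\|_1\le\sqrt{p_{k+1,7}}\le Ck^{5/24}$. In both cases $\|G_i\|_1\le Ck^{-25/24}$.
\end{proof}

We now turn to functions with fewer than $r$ components. Put $\Theta(v)=\min(|v|,|v|^2)$. Call a pair $F,G:B_k\to\C^{r-1}$ \emph{small} if the spectra lie in $T_k$ and $T_k'$ respectively and
\[
\E\,\Theta(F)+\E\,\Theta(G)\le1/k .
\]
For such a pair write $F=F'+F''$ with $F'=F1_{\{|F|>1\}}$. Then
\begin{equation}\label{4.1}
\|F'\|_1\le k^{-1},\qquad\|F''\|_2\le k^{-1/2},\qquad|F''|\le1,
\end{equation}
and the same holds for $G=G'+G''$. The next lemma shows that a small pair can make little use of the frequencies in $D$.

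\begin{lemma}\label{L4.2}
Every small pair satisfies
\[
\|F-P_UF\|_2+\|G-P_VG\|_2\le Ck^{-1/2},\qquad\|F\|_2+\|G\|_2\le Ck^{11/24}.
\]
\end{lemma}

\begin{proof}
We have $F-P_UF=P_{D_+}F$ and $P_{D_-}F'=-P_{D_-}F''$. Apply Lemma \ref{L2.1} to the components of $F'$. Since $|B_k|\le Ck^{20/3}$, we get
\[
\|P_{D_+}F\|_2\le C\|F''\|_2+Ck^{1/3}\|F'\|_1\le Ck^{-1/2}.
\]
Further, $\|P_UF\|_2\le|U|^{1/2}\|F'\|_1+\|F''\|_2\le Ck^{11/24}$. The argument for $G$ is the same.
\end{proof}

The remaining two lemmas describe $FG^*$ on the first and on the second factor of $B_k$. They will be played against each other on the common factor of $B_k$ and $B_{k+1}$.

\begin{lemma}\label{L4.3}
Let $(F,G)$ be small. For all $a\in A_{k+1}$ outside a set of proportion at most $Ck^{-1/48}$, there is a set $\Omega$ of at most $k^{1/6}$ values of $z_7$ such that
\[
\E_{A_k}\big[\,|FG^*|(\cdot,a)\,1_{\{z_7\notin\Omega\}}\big]<\varepsilon/2 .
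\]
\end{lemma}

\begin{proof}
Let $Q$ be the average over $b',z_1,z_2$. No character in $U$ depends on these variables, so $\|F-QF\|_2\le\|F-P_UF\|_2$. By Lemma \ref{L4.2} and (\ref{4.1}), the function
\[
FG^*-(QF')G'^*=(F-QF)G^*+(QF'')G^*+(QF')G''^*
\]
has $L^1$-norm at most $Ck^{-1/24}$.

Put $\alpha(a)=\E_{A_k}|QF'|$ and $\beta(a)=\E_{A_k}|G'|$. For fixed $a$, the function $QF'$ depends only on $(z_3,\dots,z_7)$, which ranges over at most $32k^{25/12}$ points. At no more than $k^{1/6}$ of them do we have $|QF'|>32k^{23/12}\alpha(a)$. Let $\Omega=\Omega(a)$ be the set of last coordinates of these points. Then
\[
\E_{A_k}\big[\,|QF'|\,|G'|\,1_{\{z_7\notin\Omega\}}\big]\le32k^{23/12}\alpha(a)\beta(a).
\]
Since $\E_a\sqrt{\alpha\beta}\le1/k$, the two estimates give
\[
\E_a\Big(\E_{A_k}\big[\,|FG^*|\,1_{\{z_7\notin\Omega(a)\}}\big]\Big)^{1/2}\le Ck^{-1/48}.
\]
Markov's inequality completes the proof.
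\end{proof}

\begin{lemma}\label{L4.4}
Let $(F,G)$ be small, and let $\Omega$ be a set of at most $(k+1)^{1/6}$ values of $z_{14}$. Then
\[
\E_{A_{k+1}}\big[\,|\E_{A_k}(FG^*)-1|\,1_{\{z_{14}\notin\Omega\}}\big]\ge\varepsilon .
\]
\end{lemma}

\begin{proof}
Suppose the inequality fails. Write $x=(z_8,\dots,z_{13})$ and $y=z_{14}$, and put $\Psi=\E_{A_k}[(P_UF)(P_VG)^*]-1$. By Lemma \ref{L4.2},
\begin{equation}\label{4.2}
\E\big[\,|\Psi|1_{\{y\notin\Omega\}}\big]\le\varepsilon+Ck^{-1/24}\le2\varepsilon .
\end{equation}
Write $P_UF=\sum\tau_iF_i$ and $P_VG=\sum\tau_iG_i$, where the vector functions $F_i,G_i$ have spectra in $U_i,V_i$. For $1\le j\le r$ put $u_j=F_{7+j}$ and $v_j=G_{7+j}$. Then $u_j$ depends only on $x$. The function $v_j$ depends only on $(x,y)$, and its spectrum in $y$ lies in $Z_j$. By the choice of the $\tau_i$, the Fourier coefficients of $\Psi$ with respect to $b$ include
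\[
\Psi_{ij}=u_iv_j^*\quad(i\ne j),\qquad\Psi_0=\sum_{j=1}^ru_jv_j^*+w(x)-1,
\]
where $w=\sum_{i\le7}\E_{A_k}(F_iG_i^*)$.

There are at most $r^2$ of these coefficients, and each satisfies the bound (\ref{4.2}). Also $\E\Psi_0=-1$, because $U_i\cap V_i=\emptyset$ for all $i$. Hence $\E|\Psi_0|\ge1$. As $2\varepsilon r^2<1/8$, we can fix $x$ such that $m=\E_y|\Psi_0|$ satisfies
\begin{equation}\label{4.3}
\E_y\Big[\Big(|\Psi_0|+\sum_{i\ne j}|\Psi_{ij}|\Big)1_{\{y\notin\Omega\}}\Big]<\frac m8 .
\end{equation}
In particular $m>0$. For our set $\Omega$, the error in Lemma \ref{L2.2} is at most $Ck^{1/6-5/24}\le1/8$.

Let $i\ne j$. Choose $\sigma$ supported on $\Omega$, with $|\sigma|\le1$ and $\sigma\Psi_{ij}=|\Psi_{ij}|$ on $\Omega$. Approximate it within $1/8$ by a function $\phi$ with spectrum in $Z_i$. Since $\E_y[\Psi_{ij}\phi]=0$, we obtain $\E_y[|\Psi_{ij}|1_\Omega]\le\frac18\E_y|\Psi_{ij}|$. With (\ref{4.3}) this gives
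\begin{equation}\label{4.4}
\sum_{i\ne j}\E_y|\Psi_{ij}|\le m/7 .
\end{equation}

Now choose $\sigma$ in the same way for $\Psi_0$, and let $\phi_1,\dots,\phi_r$ be its approximations with spectra in $Z_1,\dots,Z_r$. Consider the $r\times r$-matrix
\[
c_{ij}=u_i\,\E_y[v_j^*\phi_j].
\]
Its rank is at most $r-1$, since $u_i\in\C^{r-1}$. On the other hand, orthogonality gives $c_{jj}=\E_y[\Psi_0\phi_j]$. By (\ref{4.3}) and (\ref{4.4}),
\[
|c_{jj}|\ge\E_y[|\Psi_0|1_\Omega]-\frac m8\ge\frac{3m}4,\qquad\sum_{i\ne j}|c_{ij}|\le\frac98\cdot\frac m7<\frac m4 .
\]
So the matrix is strictly diagonally dominant and has rank $r$, a contradiction.
\end{proof}

\section{{\bf Construction of the set}}

Put $M_{k_0}=1$ and $M_{k+1}=n_kM_k$. For a measurable function $\phi$ on $\mathbb R/\Z$ define
\[
E_k\phi(t)=\frac1{M_k}\sum_{j=0}^{M_k-1}\phi(t+j/M_k).
\]
If $\phi$ is integrable, $E_k$ retains exactly its frequencies in $M_k\Z$, and $E_k\phi\to\int\phi\,d\lambda$ in $L^1$.

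We introduce the coordinates
\[
t_k=M_kt\bmod1,\qquad x_k=\lfloor M_{k+2}t\rfloor\bmod n_k\in A_k .
\]
The function $x_k$ has period $1/M_k$, and the shift by $1/M_{k+1}$ adds to it the generator $n_{k+1}$ of $A_k$. Hence $t_k$ and the pair $(x_k,t_{k+1})$ determine each other, and $x_k$ is uniformly distributed and independent of $t_{k+1}$. On functions of $t_k$, the operator $E_{k+1}$ is the average over $x_k$. In particular, the $x_k$ are independent.

Every function of $t_k$ is a function of $(x_k,x_{k+1},t_{k+2})$. Its \emph{sections} are the functions on $B_k$ obtained by fixing $t_{k+2}$. The shift by $1/M_{k+2}$ fixes $t_{k+2}$ and adds the generator $(1,n_{k+2})$ of $B_k$ to $(x_k,x_{k+1})$. For $n\in M_k\Z$, the sections of $e_n$ are therefore multiples of the character $\chi_{k,n}$ of $B_k$ whose value at this generator is $e_n(1/M_{k+2})$. Put
\[
R_k=\{n\in M_k\Z:\chi_{k,n}\in T_k\},\qquad R_k'=\{n\in M_k\Z:\chi_{k,n}\in T_k'\}.
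\]
These sets partition $M_k\Z\setminus M_{k+2}\Z$, and they are unions of residue classes modulo $M_{k+2}$. An integrable function of $t_k$ has spectrum in $R_k$ exactly when almost all its sections have spectrum in $T_k$. The same holds for $R_k'$ and $T_k'$. Finally, define
\begin{equation}\label{5.1}
S_\nu=\bigcup_{k\equiv\nu\ (\mathrm{mod}\ 2)}R_k\quad(\nu=0,1),\qquad S=2S_0\cup(2S_1+1).
\end{equation}
The next two lemmas prove Theorem \ref{T3.3}. The first uses a telescoping sum, as in the usual counterexample to Fubini's theorem.

\begin{lemma}\label{L5.1}
The set $S$ of {\rm(\ref{5.1})} is not $(2r+14)$-exact.
\end{lemma}

\begin{proof}
Let $F_k,G_k$ be the functions of Lemma \ref{L4.1}, evaluated at $(x_k,x_{k+1})$. The series $f^\nu=\sum_{k\equiv\nu}F_k$ and $g^\nu=\sum_{k\equiv\nu}G_k$ converge absolutely in $L^1$ and a.e. Their spectra lie in $S_\nu$ and $\Z\setminus S_\nu$ respectively.

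We have $F_kG_k^*=L_k-L_{k+1}$, where $L_k$ has integral one and vanishes outside a set of measure at most $k^{-35/12}$. By the Borel--Cantelli lemma, $L_k\to0$ a.e. Hence
\[
h:=f^0(g^0)^*+f^1(g^1)^*=L_{k_0}+\sum_{k\ne l,\ k\equiv l}F_kG_l^*\qquad\text{a.e.}
\]
In the last sum $F_k$ and $G_l$ are independent and have mean zero. So each term has integral zero and $L^1$-norm at most $\|F_k\|_1\|G_l\|_1$. Thus $h$ is integrable and $\int h\,d\lambda=1$. The functions
\[
\big(f^0(2t),\,e_1(t)f^1(2t)\big),\qquad\big(g^0(2t),\,e_1(t)g^1(2t)\big)
\]
form an exceptional pair for $S$.
\end{proof}

\begin{lemma}\label{L5.2}
The set $S$ of {\rm(\ref{5.1})} is $(r-1)$-exact.
\end{lemma}

\begin{proof}
Suppose $(f,g)$ is an exceptional pair in dimension $r-1$, normalized by $\int fg^*\,d\lambda=1$. Write $f(t)=f^0(2t)+e_1(t)f^1(2t)$, and similarly for $g$. Then $f^\nu$ and $g^\nu$ have spectra in $S_\nu$ and $\Z\setminus S_\nu$. Averaging $fg^*$ over $t$ and $t+1/2$ shows that $h=f^0(g^0)^*+f^1(g^1)^*$ is integrable with integral one. Since $0\notin S_\nu$, the function $f^\nu$ has mean zero. We may therefore subtract from $g^\nu$ its mean without losing any of these properties.

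For $k\equiv\nu\pmod2$ put
\[
f_k=E_kf^\nu,\quad g_k=E_kg^\nu,\quad F_k=f_k-f_{k+2},\quad G_k=g_k-g_{k+2}.
\]
All four sequences tend to zero in $L^1$. The spectra of $F_k$ and $G_k$ lie in $R_k$ and $R_k'$.

\emph{Step 1: a relation between neighbouring indices.}
For $k\equiv\nu$, each nonzero residue class modulo $M_k$ lies entirely in $S_\nu$ or entirely outside it. Parseval's identity on the finite cosets $t+M_k^{-1}\Z$ gives $E_k(f^\nu(g^\nu)^*)=f_kg_k^*$ a.e. This involves only finite sums, so the product need not be integrable. It follows that
\[
E_{k+1}h=E_{k+1}(f_kg_k^*)+f_{k+1}g_{k+1}^* .
\]
Put $H_k=E_{k+1}(F_kG_k^*)+F_{k+1}G_{k+1}^*-1$. Since $f_lg_l^*-F_lG_l^*=f_{l+2}g_l^*+F_lg_{l+2}^*$, we have
\[
E_{k+2}|H_k|\le E_{k+2}|E_{k+1}h-1|+\sum_{l=k}^{k+1}\big(|f_{l+2}|\,E_{k+2}|g_l|+|g_{l+2}|\,E_{k+2}|F_l|\big).
\]
Consequently,
\begin{equation}\label{5.2}
E_{k+2}|H_k|\to0\quad\text{in measure.}
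\end{equation}

\emph{Step 2: most sections are small.}
The function $\Phi(v)=(1+|v|^2)^{1/2}$ is convex and has bounded gradient. For some absolute $c>0$,
\[
\Phi(a+v)-\Phi(a)-\nabla\Phi(a)\cdot v\ge c\,\Theta(v)\,1_{\{|a|\le1\}}.
\]
For $|v|\le1$ this follows from a lower bound for the Hessian, and for $|v|>1$ it then follows from convexity along rays. Take $a=f_{k+2}$ and $v=F_k$, and integrate. The linear term vanishes because $E_{k+2}F_k=0$. Hence
\[
c\int_{\{|f_{k+2}|\le1\}}\Theta(F_k)\,d\lambda\le\int\Phi(f_k)\,d\lambda-\int\Phi(f_{k+2})\,d\lambda .
\]
The right-hand sides have a finite sum over $k$, and the same argument applies to $g$. Put
\[
\gamma_k=E_{k+2}\big(\Theta(F_k)+\Theta(G_k)\big),\qquad X_k=\{|f_{k+2}|\le1,\ |g_{k+2}|\le1\}.
\]
Then $\lambda(X_k)\to1$, and the numbers $d_k=\int_{X_k}\gamma_k\,d\lambda$ are summable. So $k(d_k+d_{k+1})\to0$ along a subsequence. By Markov's inequality, along that subsequence
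\begin{equation}\label{5.3}
\lambda\{\gamma_k>1/k\}+\lambda\{\gamma_{k+1}>1/(k+1)\}\to0 .
\end{equation}
Note that $\gamma_k\le1/k$ says that the corresponding section of $(F_k,G_k)$ is small.

\emph{Step 3: the contradiction.}
Apply Lemma \ref{L4.3}, with $k+1$ in place of $k$, to the small sections of $(F_{k+1},G_{k+1})$. Here $t_{k+3}$ selects the section and $a=x_{k+2}$. These two variables together are equivalent to $t_{k+2}$. By (\ref{5.2}) and (\ref{5.3}), we can therefore choose a large $k$ and a value of $t_{k+2}$ with the following three properties, where $y$ denotes the last coordinate of $x_{k+1}$.
\begin{enumerate}
\item[(i)] The section of $(F_k,G_k)$ is small.
\item[(ii)] $\E_{A_{k+1}}\big[|F_{k+1}G_{k+1}^*|1_{\{y\notin\Omega\}}\big]<\varepsilon/2$ for a set $\Omega$ with $|\Omega|\le(k+1)^{1/6}$.
\item[(iii)] $\E_{A_{k+1}}|H_k|<\varepsilon/2$.
\end{enumerate}
From (ii), (iii) and the definition of $H_k$ we get
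\[
\E_{A_{k+1}}\big[\,|\E_{A_k}(F_kG_k^*)-1|\,1_{\{y\notin\Omega\}}\big]<\varepsilon .
\]
In view of (i), this contradicts Lemma \ref{L4.4}.
\end{proof}

\section{{\bf An example in the plane}}

In $\Z^2$ the first two dimensions are separated by a half-plane to which two half-rows are attached, pointing in opposite directions.

\begin{theorem}\label{T6.1}
The set
\[
S=\{(m,n):n\ge2\}\cup\{(m,1):m\le0\}\cup\{(m,0):m\ge0\}\subseteq\Z^2
\]
is $1$-exact but not $2$-exact.
\end{theorem}

\begin{proof}
Write the characters as $z^m\zeta^n$, where $z=e_1(s)$ and $\zeta=e_1(t)$. The function $a=(1-z)^{-1/2}$ belongs to the Hardy space $H^1$. The functions $f=(a,\zeta\bar a)$ and $g=(\overline{za},\zeta za)$ form an exceptional pair, because $fg^*=2\operatorname{Re}\frac z{1-z}=-1$. So $S$ is not $2$-exact.

Now let $w\in\tilde{\mathcal W}_1$, and let $f\in L^2(w)$ and $g\in L^2(w^{-1})$ have spectra in $S$ and its complement. We verify (\ref{3.1}). Denote the Fourier coefficients of $f$ and $g$ with respect to $t$ by $f_n(s)$ and $g_n(s)$, and put $h_n=f_n\bar g_n$. For almost every $s$ the functions
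\[
F=f=f_0+f_1\zeta+\cdots,\qquad G=\zeta\bar g=\bar g_1+\bar g_0\zeta+\cdots
\]
belong to $H^1$ in the variable $\zeta$. Let $\Phi$ be outer with $|\Phi|^2=w(s,\cdot)$. By Smirnov's theorem, $A=F\Phi$ and $B=G/\Phi$ belong to $H^2$. Therefore
\begin{gather*}
h_0+h_1=(FG)'(0)=\int f\bar g\,dt,\\
h_1=F'(0)G(0)=A'(0)B(0)-A(0)B(0)\,\Phi'(0)/\Phi(0).
\end{gather*}
Put $N(s)=\|A\|_2\|B\|_2$ and $L(s)=\int|\log w|\,dt$. Then $N$ is integrable, and so is $\exp L$ by Jensen's inequality. Moreover, $|\Phi'(0)/\Phi(0)|\le L$. Hence $u=h_0+\bar h_1$ satisfies
\[
|u|\le3N(1+L),\qquad\operatorname{Re}u=\operatorname{Re}\int f\bar g\,dt\in L^1 .
\]
The directions of the two half-rows imply that $u\in H^{1/2}$ in the variable $z$, with $u(0)=0$.

Let $1/2\le\alpha<1$. Since $\exp L$ is integrable, $\|1+L\|_{\alpha/(1-\alpha)}\le C/(1-\alpha)$, with $C$ depending only on $w$. For any $K>0$, H\"older's inequality gives
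\[
(1-\alpha)\int_{\{N>K\}}|u|^\alpha\,ds\le C\Big(\int_{\{N>K\}}N\,ds\Big)^\alpha .
\]
On $\{N\le K\}$ the function $u$ is integrable. It follows that $u\in H^\alpha$ and that $(1-\alpha)\int|u|^\alpha\,ds\to0$ as $\alpha\to1$.

We finish with an argument in the manner of {\sc S.~K.~Pichorides} \cite{P}; compare also the theorem of {\sc A.~B.~Aleksandrov} \cite{A}. The function $v\mapsto|v|^\alpha\cos(\alpha\arg v)$, with $|\arg v|\le\pi$, is subharmonic on $\C$. Hence
\[
0\le\int|u|^\alpha\cos(\alpha\arg u)\,ds\le\int|u|^{\alpha-1}\operatorname{Re}u\,ds+\pi(1-\alpha)\int|u|^\alpha\,ds .
\]
The first integrand on the right is dominated by $1+|\operatorname{Re}u|$. Letting $\alpha\to1$, we obtain $\operatorname{Re}\int f\bar g\,d\lambda\ge0$. The same holds for every complex multiple of $f$, so $\int f\bar g\,d\lambda=0$.
\end{proof}

\renewcommand{\refname}{{\bf References}}
\begin{thebibliography}{99}

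\bibitem{A} {\sc A.~B.~Aleksandrov}, $A$-integrability of the boundary values of harmonic functions, Math. Notes 30 (1981), 515--523.

\bibitem{BBB} {\sc A.~Baranov, Yu.~Belov, A.~Borichev}, Hereditary completeness for systems of exponentials and reproducing kernels, Adv. Math. 235 (2013), 525--554.

\bibitem{CMiP} {\sc R.~Cheng, A.~G.~Miamee, M.~Pourahmadi}, Some extremal problems in $L^p(w)$, Proc. Amer. Math. Soc. 126 (1998), 2333--2340.

\bibitem{FK} {\sc M.~Frank, L.~Klotz}, A duality method in prediction theory of multivariate stationary sequences, Math. Nachr. 244 (2002), 64--77; arXiv:math/0106056.

\bibitem{GMPT} {\sc O.~Gu\'edon, S.~Mendelson, A.~Pajor, N.~Tomczak-Jaegermann}, Majorizing measures and proportional subsets of bounded orthonormal systems, Rev. Mat. Iberoam. 24 (2008), 1075--1095. Theorem numbers refer to arXiv:0801.3556.

\bibitem{KPI} {\sc Y.~Kasahara, M.~Pourahmadi, A.~Inoue}, Applications of a finite-dimensional duality principle to some prediction problems, arXiv:0708.3895.

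\bibitem{MiP} {\sc A.~G.~Miamee, M.~Pourahmadi}, Best approximations in $L^p(d\mu)$ and prediction problems of Szeg\"o, Kolmogorov, Yaglom, and Nakazi, J. London Math. Soc. (2) 38 (1988), 133--145.

\bibitem{N} {\sc T.~Nakazi}, Two problems in prediction theory, Studia Math. 78 (1984), 7--14.

\bibitem{P} {\sc S.~K.~Pichorides}, On the best values of the constants in the theorems of M.~Riesz, Zygmund and Kolmogorov, Studia Math. 44 (1972), 165--179.

\bibitem{Se} {\sc A.~V.~Semenov}, Hereditary completeness for systems of exponentials in weighted $L^2$-spaces, arXiv:2503.18131.

\bibitem{U} {\sc K.~Urbanik}, A duality principle for stationary random sequences, Colloq. Math. 86 (2000), 153--162.

\end{thebibliography}

\end{document}
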